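\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{geometry,lmodern,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\setlist{noitemsep}
\setlist[enumerate,1]{label=(\alph*)}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}
\newtheorem{example}[definition]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZK}{\mathbb{Z}_K}
\newcommand{\ESN}{Y_{ESN}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}

\title{The number of extreme-supported non-dominated points of bi-objective problems that are solved by $k$-flip adjacency}
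\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An algorithm of Bachtler, Fritz, and Ruzika lists the extreme-supported non-dominated points of a bi-objective combinatorial problem by walking from each solution to an adjacent one.
If the solutions are $r$-subsets of an $m$-set and each step is a single exchange, then a theorem of Dey limits the number of these points to $\OO(mr^{1/3})$, far below the number of possible exchanges.
We ask what remains of this saving when adjacent solutions may differ in $k$ elements, for a fixed $k\geq 3$.

We show that it disappears: among the instances that satisfy the correctness condition of the algorithm, the largest number of points is $\Theta(m^k)$.
Likewise, passing from single to double exchanges raises the maximum from $\Theta(m^{4/3})$ to $\Theta(m^4)$.
We also determine the influence of the size of the solutions.
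If they have at most $r$ elements, where $r$ exceeds a constant, then the maximum is $m^{k-2^{-\Theta(r)}}$ up to constant factors, so the size needed to reach order $m^k$ is $\Theta(\log\log m)$.
The instances are built from an identity in a totally real number field of degree~$k$.
\end{abstract}

\section{Introduction}

A bi-objective combinatorial optimisation problem may have too many non-dominated points to list them all.
A common substitute is the set $\ESN$ of extreme-supported non-dominated points, which contains an optimum for every weighted sum of the objectives.
It can be computed by dichotomic search~\cite{AN79}, but it need not be small either.
It has superpolynomial size for some integer and network problems~\cite{Car83}, and planar projections of 0/1-polytopes can have exponentially many vertices~\cite{KRSZ97,HY21}.

Bachtler, Fritz, and Ruzika~\cite{BFR26} compute $\ESN$ in a different way.
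Their algorithm is given an adjacency relation on the feasible solutions.
Starting from a lexicographic optimum, it repeatedly moves to the neighbour that improves the first objective at the best rate.
They give a condition under which this is correct and verify it for the bases of a matroid, where a step exchanges one element for another.
For other problems whose solutions are subsets of a ground set with $m$ elements, the obvious relation to try is the $k$-flip neighbourhood of local search, in which a step inserts or removes at most $k$ elements in total.

Whenever the condition holds for this relation, $\ESN$ has polynomial size.
Indeed, there are only $\OO(m^k)$ possible moves and each of them has one slope in the objective space.
This is the usual bound by edge directions~\cite{OR04}.
For single exchanges it gives $\OO(m^2)$, which is well known to be too pessimistic.
Dey~\cite{Dey98} proved the bound $\OO(mr^{1/3})$ for matroids of rank~$r$, and Eppstein~\cite{Epp98} showed that it is attained.
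Dey's argument concerns $r$ concave chains in an arrangement of $m$ lines, and such chains arise from any walk by single exchanges.
So the saving is a consequence of the adjacency relation alone, and it is natural to ask whether larger neighbourhoods enjoy a similar one.

We are not aware of earlier work on this question.
The closest results that we know of concern convexly independent subsets of Minkowski sums~\cite{EPRS08,BBF+10}, where adjacency plays no role.
The upper bound in~\cite{EPRS08} implies $\abs{\ESN}\in\OO(m^{2r/3})$ for solutions with at most $r\geq 2$ elements.
This improves on $\OO(m^k)$ only if $r<3k/2$.
It also shows that one cannot get close to $m^k$ by making the solutions so small that all of them are adjacent.

The difficulty in getting close to $m^k$ is that a constant fraction of all conceivable moves has to be used, in the order of their slopes.
Thus, each of the $k$ flips in a typical step must help to specify the slope, and none is left over for tidying up.
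At the same time, an element can only be removed if an earlier step has inserted it.
We shall see that these requirements can be reconciled as soon as $k\geq 3$.

\paragraph{Contributions and outline.}
Let $\eta_k(m,r)$ be the largest size of $\ESN$ among the instances with at most $m$ elements and solutions of size at most $r$ that satisfy the condition of~\cite{BFR26} for the $k$-flip neighbourhood.
We prove that, for every fixed $k\geq 3$, there are constants $c,\,C,\,r_0>0$ with
\[
	c\,m^{k-2^{-cr}}\;\leq\;\eta_k(m,r)\;\leq\;C\,m^{k-4^{-r}}
	\qquad\text{for all } m\geq 2 \text{ and } r\geq r_0.
\]
Section~\ref{sec:prelims} contains the definitions.
In Section~\ref{sec:gadget}, we translate the construction of instances into a flow problem and find the gadget that needs the third flip.
Section~\ref{sec:lower} combines copies of this gadget to prove the lower bound.
There, we also obtain tight bounds for exchange neighbourhoods and for any fixed number of objectives.
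The upper bound is proved in Section~\ref{sec:upper}.

\section{Preliminaries}
\label{sec:prelims}

We first fix the notation for bi-objective problems and then describe the instances that we study.
Throughout, $k\geq 3$ is fixed, implicit constants may depend on~$k$, and logarithms are to base~$2$.

\subsection{Bi-objective optimisation}

An \emph{instance} consists of a finite set $E$, costs $c\colon E\to\RR^2$, and a non-empty family $X\subseteq 2^E$ of \emph{solutions}.
We minimise $f(x)=(f_1(x),f_2(x))\coloneqq\sum_{e\in x}c(e)$.
For $\lambda\in(0,1)$, let $X_\lambda$ be the set of solutions that minimise $\lambda f_1+(1-\lambda)f_2$.
The set $\ESN$ consists of the vertices of the polyhedron $\operatorname{conv}f(X)+\RR^2_{\geq 0}$.
Together with the bounded edges, they form a convex polygonal chain, which we call the \emph{front}.
Every edge of the front is optimal for exactly one $\lambda\in(0,1)$.

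\subsection{Adjacency by \texorpdfstring{$k$}{k} flips}

Two solutions are \emph{adjacent} if their symmetric difference has at most $k$ elements.
For this relation, the condition in \cite[Theorem~3.8]{BFR26} reads as follows.

\begin{definition}
An instance is \emph{$k$-local} if the following holds for all $\lambda\in(0,1)$ and $x\in X_\lambda$:
if some solution in $X_\lambda$ has a smaller $f_1$-value than $x$, then some such solution is adjacent to~$x$.
We write $\eta_k(m,r)$ for the maximum of $\abs{\ESN}$ over all $k$-local instances with $\abs{E}\leq m$ and $\abs{x}\leq r$ for all $x\in X$.
\end{definition}

In a $k$-local instance, we can start at a preimage of the right end of an edge of the front and apply the definition until we arrive at its left end.
Doing this for one edge after the other gives a \emph{walk}.
The \emph{move} of a step of the walk is the pair consisting of the inserted set and the removed set.

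\begin{observation}
\label{obs:walk}
Every $k$-local instance has a sequence $x^0,\ldots,x^l$ of solutions in which consecutive solutions are adjacent, $f_1$ strictly decreases, and the images lie on the front and include all of $\ESN$.
A move determines a direction in the objective space, so all steps with the same move lie on the same edge of the front.
In particular, $\abs{\ESN}\leq(2m+1)^k$.
\end{observation}

The next example indicates what the third flip is good for.

\begin{example}
\label{ex:counter}
For $i=0,\ldots,h$, take two elements of level $i$ with cost $(-3^i,3^i)$ and start from the empty set.
If both elements of some level are present, replace them by one element of the next level.
Otherwise, insert an element of level~$0$.
Stop when an element of level $h$ appears.
This takes at least $2^h$ steps, each of which flips at most three elements and decreases~$f_1$.
The visited sets form a $3$-local instance.
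\end{example}

So three flips let us merge elements, which makes the cheap ones available again.
However, all steps in the example are parallel and $\abs{\ESN}=2$.
Our task is to merge elements while the slope passes through $\Omega(m^k)$ values.

\section{A gadget for merging elements}
\label{sec:gadget}

In this section, we replace the merging step of Example~\ref{ex:counter} by a gadget that works for many slopes and still uses few different cost vectors.
We first describe walks by flows, which frees us from having to insert and remove elements in a prescribed order.

\subsection{From flows to instances}

The idea is to regard the steps of a walk as vertices and to join the step that inserts an element to the step that removes it.

\begin{definition}
A \emph{network} is a loopless directed multigraph on the vertices $1,\ldots,N+1$ in which every vertex is incident to exactly $k$ arcs and every arc carries a \emph{flow} in~$\RR^2$.
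We require that the net outflow of each vertex $i\leq N$ is $\Delta_i(1,s_i)$, where $\Delta_i>0$ and $0\leq s_1\leq\dots\leq s_N$.
We call $s_i$ the \emph{slope} of $i$, and $N+1$ is the \emph{sink}.

An arc with ends $i<i'$ has the \emph{interval} $[i,i']$.
Its \emph{value} is its flow if it is directed from $i$ to $i'$, and the negative of its flow otherwise.
The \emph{width} of a set of arcs is the largest number of their intervals that share a point.
A colouring of the arcs is \emph{proper} if arcs of the same colour have the same value and disjoint intervals.
\end{definition}

\begin{lemma}
\label{lem:network}
If a network has $T$ different slopes, width at most $r$, and a proper colouring with at most $m$ colours, then $\eta_k(m,r)\geq T+1$.
\end{lemma}
\begin{proof}
Let $E$ be the set of colours and give a colour of value $(v_1,v_2)$ the cost $(-v_1,v_1+v_2)$.
For $t\in\{0,\ldots,N\}$, let $x^t$ consist of the colours of the arcs whose ends satisfy $i\leq t<i'$, and let $X\coloneqq\{x^0,\ldots,x^N\}$.
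Then $\abs{x^t}\leq r$, and $x^{t-1}$ and $x^t$ differ in the colours of the $k$ arcs at the vertex~$t$.

The values of the colours in $x^t$ add up to the net outflow of $\{1,\ldots,t\}$.
Hence, $f(x^t)-f(x^{t-1})=\Delta_t(-1,1+s_t)$.
This step changes the weighted sum by $\Delta_t\bigl((1-\lambda)(1+s_t)-\lambda\bigr)$, and the sign of this number is non-decreasing in~$t$.
Thus, every $X_\lambda$ consists of consecutive solutions and the instance is $k$-local.
The front has one edge for each different slope.
\end{proof}

\subsection{Bundles in a number field}

We need to write about $n^k$ vectors $(1,s)$ as sums of $k$ vectors, each of which takes only $\OO(n)$ values.
The digits of $s$ in base $n$ would do this.
We use the coordinates of $s$ in a number field instead, because the multiplication in the field relates different decompositions to each other.
Number fields have served a similar purpose in incidence geometry, see~\cite{GS21}, and we refer to~\cite{Neu99} for the basic facts about them.

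Fix a totally real number field $K$ of degree $k$, for example a subfield of $\QQ(\cos(2\pi/p))$ for a prime $p\equiv 1\pmod{2k}$.
Let $\sigma=(\sigma_1,\ldots,\sigma_k)$ be its real embeddings and identify $K$ with $\sigma_1(K)\subseteq\RR$.
The trace $\Tr=\sigma_1+\dots+\sigma_k$ takes rational values, and integer values on the ring of integers~$\ZK$.
The set $\sigma(\ZK)$ is a lattice of full rank in $\RR^k$, so $\sigma(K)$ is dense.

\begin{definition}
A \emph{type} is a pair $\tau=(\beta,\gamma)$ of non-zero elements of $K$.
Types are multiplied component-wise, and we write $1\coloneqq(1,1)$ and $-\tau\coloneqq(-\beta,\gamma)$.
The \emph{weight} of $\tau$ is $w(\tau)\coloneqq\beta\gamma$ and, for $s\in K$, we let
\[
	z_\tau(s)\coloneqq\bigl(\beta\gamma,\;\beta\Tr(\gamma s)\bigr)\in\RR^2.
\]
A $k$-tuple $B$ of types is a \emph{bundle of length $\Delta$} if $\sum_{\tau\in B}z_\tau(s)=\Delta(1,s)$ for all $s\in K$.
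\end{definition}

Note that $z_{-\tau}=-z_\tau$ and that the length of a bundle is the sum of its weights.
Bundles are easy to come by.

\begin{lemma}
\label{lem:bundles}
The following statements hold.
\begin{enumerate}
\item Let $\gamma_1,\ldots,\gamma_k$ be a basis of $K$ over $\QQ$ and $\beta_1,\ldots,\beta_k$ be its dual basis with respect to the trace.
Then the types $(\beta_i,\gamma_i)$ form a bundle of length $1$, and $\sum_i\beta_i\,\sigma(\gamma_i)$ is the first unit vector $\unit_1$.
\item If $B$ is a bundle of length $\Delta$ and $\tau$ is a type, then $\tau B$ is a bundle of length $w(\tau)\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Duality means that the matrices $(\sigma_p(\gamma_i))_{i,p}$ and $(\sigma_p(\beta_i))_{p,i}$ are inverse to each other.
Multiplying them in the other order gives $\sum_i\beta_i\,\sigma(\gamma_i)=\unit_1$ and, in particular, $\sum_i\beta_i\gamma_i=1$.
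Moreover, $\sum_i\beta_i\Tr(\gamma_is)=s$ is the expansion of $s$ in the dual basis.
This proves~(a).

For (b), let $\tau=(\beta,\gamma)$ and let $(\beta_i,\gamma_i)$ now denote the types in $B$.
The weights in $\tau B$ add up to $\beta\gamma\Delta$.
Applying the definition of a bundle to $\gamma s$ yields $\sum_i\beta\beta_i\Tr(\gamma_i\gamma s)=\beta\gamma\Delta s$.
\end{proof}

We need two particular bundles, which differ in the signs of their weights.

\begin{lemma}
\label{lem:two-bundles}
There are types $a_1,\ldots,a_k$ and $q_2,\ldots,q_k$ of positive weight such that
\begin{enumerate}
\item $A\coloneqq(a_1,\ldots,a_k)$ is a bundle of length $1$,
\item $Q\coloneqq(1,-q_2,\ldots,-q_k)$ is a bundle of positive length, and
\item $q_2q_3=(\rho,1)$ for some $\rho\in K$ with $0<\rho<\tfrac14$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $K$ is totally real, the form $\Tr(\gamma\gamma')$ is positive definite.
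Let $\gamma_1,\ldots,\gamma_k$ be an orthogonal basis for it.
Its dual basis is $\beta_i=\gamma_i/\Tr(\gamma_i^2)$, so $\beta_i\gamma_i>0$ and Lemma~\ref{lem:bundles} gives us~$A$.

For $Q$, regard the following vectors in $\RR^k$:
\[
	u_1=(1,\ldots,1),\quad
	u_2=(1,2,\tfrac12,1,\ldots,1),\quad
	u_3=(1,\tfrac12,2,1,\ldots,1),\quad
	u_i=\unit_1+k\unit_i\ \ (i\geq 4).
\]
They satisfy
\begin{equation}
\label{eq:signs}
	5u_1-2u_2-2u_3-\frac1k\sum_{i\geq 4}u_i=\frac3k\,\unit_1.
\end{equation}
Hence, their span contains $\unit_1$, the $\unit_i$ with $i\geq 4$, and then also $\unit_2$ and $\unit_3$, so they form a basis.
Now choose new elements $\gamma_i\in K$ as follows.
Let $\gamma_1\coloneqq 1$, let $\sigma(\gamma_i)$ be close to $u_i$ for $i=2$ and $i\geq 4$, and let $\gamma_3\coloneqq 1/\gamma_2$.
Then $\sigma(\gamma_3)$ is close to~$u_3$.
If the approximation is good enough, the $\gamma_i$ are positive and form a basis of~$K$.
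By Lemma~\ref{lem:bundles}, the members $\beta_i$ of the dual basis are the coordinates of $\unit_1$ with respect to the $\sigma(\gamma_i)$.
So \eqref{eq:signs} and continuity give $\beta_1>0$ and $\beta_i<0$ for $i\geq 2$.

The types $q_i\coloneqq(-\beta_i/\beta_1,\gamma_i)$ therefore have positive weight.
We obtain $Q$ by multiplying the bundle of the $(\beta_i,\gamma_i)$ by $(1/\beta_1,1)$, so it is a bundle of length $1/\beta_1>0$.
Finally, $\gamma_2\gamma_3=1$ shows that $q_2q_3=(\rho,1)$ with $\rho=w(q_2)w(q_3)$.
As $Q$ has positive length, $w(q_2)+w(q_3)<1$, which implies $\rho<\tfrac14$.
\end{proof}

\subsection{Obtaining the gadget}

Consider the $k\times k$ table of all products of a type in $A$ and a type in~$Q$.
Both its rows and its columns are bundles.
If we use the rows as steps, then they consume the $k-1$ bundles $q_iA$ and produce the single bundle~$A$.
The consumed bundles are different from each other, but two rounds of this procedure consume $q_2q_3A$ twice.
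We abbreviate this bundle by $\rho A$.

In the next lemma, the \emph{types at a vertex} are the types of its outgoing arcs and the negatives of the types of its incoming arcs.
A \emph{source} for a bundle is a vertex with $k$ outgoing arcs that have the types of this bundle.

\begin{lemma}
\label{lem:gadget}
There is a connected directed graph, the \emph{gadget}, whose arcs are labelled with types and which has the following properties.
\begin{enumerate}
\item Besides its internal arcs, it has $k$ arcs with types $A$ that leave it (the \emph{output}) and two groups of $k$ arcs with types $\rho A$ that enter it (the first and the second \emph{port}).
\item The types at each vertex form a bundle of positive length.
\end{enumerate}
\end{lemma}
\begin{proof}
For a type $\tau$ of positive weight, let the \emph{layer} $L(\tau)$ consist of $k$ vertices.
The $j$th one has an outgoing arc of type $\tau a_j$ and incoming arcs of types $\tau q_2a_j,\ldots,\tau q_ka_j$.
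The types at this vertex form the bundle $\tau a_jQ$, whose length is positive.
As a whole, the layer has the output $\tau A$ and the inputs $\tau q_2A,\ldots,\tau q_kA$.

Take the layers $L(1)$, $L(q_2)$, and $L(q_3)$, and identify the outputs of the last two with the inputs $q_2A$ and $q_3A$ of the first.
The output of the gadget is that of $L(1)$.
Both $L(q_2)$ and $L(q_3)$ have an input $q_2q_3A$, and these two are the ports.
Every remaining input is a bundle of positive length and we add a source for it.
The source for the input $q_2^2A$ is adjacent to all vertices of $L(q_2)$.
Each vertex of $L(1)$ has a neighbour in $L(q_2)$ and each vertex of $L(q_3)$ has one in $L(1)$, so the graph is connected.
\end{proof}

\section{Instances with many extreme-supported points}
\label{sec:lower}

The gadget merges two bundles that represent the same slope.
To build a network, we also have to pass a bundle from one slope to the next, and we must make sure that the ever larger merged bundles do not require too many elements.
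Both depend on a suitable choice of slopes.

\subsection{Choosing the slopes}

For a positive integer $n$, let
\[
	S(n)\coloneqq\bigl\{s\in\tfrac1n\ZK : 0\leq s\leq 1,\ \abs{\sigma_p(s)}\leq 1\text{ for } p=2,\ldots,k\bigr\}.
\]
This set contains $0$ and $1$, and $S(n')\subseteq S(n)$ if $n'$ divides $n$.
It is a piece of a cut-and-project set~\cite{Mey72}.
The following properties are standard for such sets, and we include the short proof.

\begin{lemma}
\label{lem:slopes}
The following statements hold, with constants that do not depend on $n$.
\begin{enumerate}
\item Consecutive elements of $S(n)$ have distance $\Theta(n^{-k})$. In particular, $\abs{S(n)}\in\Theta(n^k)$.
\item These distances take only $\OO(1)$ different values.
\item For each fixed $\gamma\in K$, the number $\Tr(\gamma s)$ takes $\OO(n)$ values for $s\in S(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm of a non-zero algebraic integer is a non-zero integer.
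Hence,
\begin{equation}
\label{eq:norm}
	\abs{\delta}\geq 4^{1-k}n^{-k}\quad\text{for all non-zero }\delta\in\tfrac1n\ZK\text{ with }\abs{\sigma_2(\delta)},\ldots,\abs{\sigma_k(\delta)}\leq 4.
\end{equation}
This gives the lower bound in (a).
For the upper bound, we claim that every axis-parallel box whose volume exceeds a suitable constant contains a point of $\sigma(\ZK)$.
Apply a diagonal map of determinant $1$ that turns the box into a cube.
It preserves the covolume of the lattice and the product of the coordinates of each vector, so all non-zero lattice vectors still have maximum norm at least~$1$.
By Minkowski's second theorem~\cite{Cas59}, the product of the successive minima for this norm is at most the covolume.
Thus, they are all bounded, as is the covering radius, and the claim follows.
For consecutive $s'<s$ in $S(n)$, the box $(ns',ns)\times[-n,n]^{k-1}$ contains no lattice point, so $s-s'\in\OO(n^{-k})$.

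By \eqref{eq:norm}, two different distances differ by $\Omega(n^{-k})$, which together with (a) proves~(b).
In (c), the numbers $\Tr(\gamma s)$ are bounded rationals with a common denominator in $\OO(n)$.
\end{proof}

\subsection{Assembling the network}

The network resembles a counter with several levels.
On level $j$, a bundle travels along the slopes in $S(n_j)$ and absorbs a bundle from level $j-1$ at each of them.
When it reaches a slope in the sparser set $S(n_{j+1})$, it is handed to level $j+1$ and a new bundle is started.

\begin{lemma}
\label{lem:assembly}
Let $n_0>\dots>n_J=1$ be integers, each of which divides the previous one, and let $n_{J+1}\coloneqq 1$.
There is a network with $\Omega(n_0^k)$ different slopes and width $\OO(J+1)$ that has a proper colouring with
\[
	\OO\Biggl(\sum_{j=0}^J n_j\Bigl(\frac{n_j}{n_{j+1}}\Bigr)^k\Biggr)
\]
colours.
\end{lemma}
\begin{proof}
Let $S_j\coloneqq S(n_j)$ for $j\leq J$ and $S_{J+1}\coloneqq\{1\}$.
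For $s\in S_j$, let $s^+$ be the smallest element of $S_{j+1}$ with $s^+\geq s$, and let $d_j(s)\coloneqq\abs{S_j\cap(s,s^+]}$.
By Lemma~\ref{lem:slopes}\,(a),
\[
	D_j\coloneqq 1+\max_{s\in S_j}d_j(s)\in\OO\bigl((n_j/n_{j+1})^k\bigr).
\]
We set $H_j\coloneqq D_0+\dots+D_j$ and $H_{-1}\coloneqq 0$.

\medskip\noindent\emph{The graph.}
We use copies of the gadget, each of which has a \emph{level}, a \emph{height}, and a \emph{nominal slope}.
For $j\in\{0,\ldots,J\}$ and $s\in S_j$, there is a copy $G(j,s)$ of level $j$, height $H_j-d_j(s)$, and nominal slope~$s$.
Its output is connected as follows.
\begin{enumerate}[label=(\arabic*)]
\item If $s\notin S_{j+1}$, it enters the first port of $G(j,\tilde s)$, where $\tilde s$ is the successor of $s$ in $S_j$.
\item If $s\in S_{j+1}$ and $j<J$, it leads to the second port of $G(j+1,s)$ through a possibly empty \emph{chain} of further copies, one for each height strictly between those of $G(j,s)$ and $G(j+1,s)$.
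These have level $j+1$ and nominal slope $s$, and each receives the preceding output at its second port.
\item The output of $G(J,1)$ enters the sink.
\end{enumerate}
For every port that is still unused we add a source, which we regard as part of the copy.
Now all vertices have degree~$k$.
The heights on level $j$ lie in $(H_{j-1},H_j]$, and an output that enters a copy always enters one whose height is larger by one.

\medskip\noindent\emph{The flow.}
In a copy of height $h$ and nominal slope $s$, we give each internal or output arc of type $\tau$ the flow $\rho^{-h}z_\tau(s)$.
Since $z_{(\rho,1)\tau}=\rho z_\tau$, a port arc of type $\tau$ that comes from a copy of nominal slope $s'$ then carries $\rho^{-h}z_\tau(s')$.
Here $s'=s$, except at a first port that is used in~(1).
In that case we let $\delta\coloneqq s-s'$, and otherwise we let $\delta\coloneqq 0$.

By Lemma~\ref{lem:gadget}, the net outflow of a vertex $v$ of the copy is
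\[
	\rho^{-h}\bigl(\Delta_v(1,s)+(0,\xi_v)\bigr),
\]
where $\Delta_v>0$ is the length of the bundle at $v$ and $\xi_v$ is the sum of $\beta\Tr(\gamma\delta)$ over the types $(\beta,\gamma)$ of the arcs of the first port that enter~$v$.
As this port is a bundle of length $\rho$, we have $\sum_v\xi_v=\rho\delta$.
The total length $\Delta\coloneqq\sum_v\Delta_v$ is at least $1-2\rho>\rho$.

The numbers $\rho\delta\Delta_v/\Delta-\xi_v$ add up to zero and the copy is connected, so they are the net outflows of a real-valued flow on its internal arcs.
We choose this \emph{correction} such that it depends only on $\delta$ and on which ports have a source.
We add $\rho^{-h}$ times the correction to the second coordinate of the flow.
Afterwards, every vertex $v$ of the copy has net outflow $\rho^{-h}\Delta_v(1,s+\rho\delta/\Delta)$.
So all these vertices have the same slope, and it lies in $[s,s+\delta]$.

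We sort the copies by this slope, breaking ties by height and then arbitrarily.
Numbering the vertices copy by copy, with the sink last, gives a network.
The slope of $G(0,s)$ is within $\OO(n_0^{-k})$ of~$s$.
By Lemma~\ref{lem:slopes}\,(a), only $\OO(1)$ of these copies can share a slope, so there are $\Omega(n_0^k)$ different slopes.

\medskip\noindent\emph{The width.}
We ignore the $k$ arcs at the sink, which get colours of their own.
Every other arc \emph{belongs} to the copy that contains its head and inherits the level and nominal slope of this copy.
We show that the arcs of one level $j$ have width $\OO(1)$.

First, regard those with a fixed nominal slope $s$.
They belong to $G(j,s)$ or to the chain leading to it.
Only $\OO(1)$ of them belong to $G(j,s)$ or to the first copy of the chain.
Each of the others has both ends within two consecutive copies of the chain.
The copies of the chain all have slope exactly $s$, so they are numbered in the order of their heights.
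Hence, these arcs have width $\OO(1)$.

Second, both ends of each such arc have a slope within $\OO(n_j^{-k})$ of $s$, and so does every vertex in its interval.
By Lemma~\ref{lem:slopes}\,(a), a given vertex is this close to only $\OO(1)$ values $s\in S_j$.
Thus, level $j$ has width $\OO(1)$ and the network has width $\OO(J+1)$.

\medskip\noindent\emph{The colouring.}
The flow on an arc of level $j$ is determined by the height of its copy, its type $(\beta,\gamma)$, a number $\Tr(\gamma s)$ with $s\in S_j$, and its correction.
There are $D_j$ heights and $\OO(1)$ types.
By Lemma~\ref{lem:slopes}\,(b) and (c), there are $\OO(1)$ corrections and $\OO(n_j)$ traces.
So the arcs of level $j$ have $\OO(D_jn_j)$ different values.
Those with the same value have width $\OO(1)$, and colouring their intervals greedily from left to right takes $\OO(1)$ colours.
Using separate colours for each level and value proves the lemma.
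\end{proof}

It remains to choose the numbers $n_j$.
The smaller $n_j$ already is, the larger is the ratio $n_j/n_{j+1}$ that we can afford.
Hence, $n_0/n_j$ may grow doubly exponentially and few levels suffice.

\begin{theorem}
\label{thm:lower}
For every $k\geq 3$, there are constants $c,\,r_0>0$ such that $\eta_k(m,r)\geq c\,m^{k-2^{-cr}}$ for all $m\geq 2$ and $r\geq r_0$.
\end{theorem}
\begin{proof}
For integers $t\geq u\geq 2k$, let $t_0\coloneqq 0$, $t_1\coloneqq u$, and
\[
	t_{j+1}\coloneqq\min\bigl\{t,\;t_j+\lfloor t_j/(2k)\rfloor\bigr\}\qquad(j\geq 1),
\]
until $t_J=t$.
Since $\lfloor t_j/(2k)\rfloor\geq t_j/(4k)$, we have $J\in\OO(1+\log(t/u))$.
We apply Lemma~\ref{lem:assembly} to $n_j\coloneqq 2^{t-t_j}$.
The summand for $j=0$ is $2^{t+ku}$.
For $j\geq 1$, it is at most $2^{t-t_j/2}$, and these terms add up to $\OO(2^t)$.
By Lemma~\ref{lem:network}, there are positive integers $C_1$ and $C_2$ such that
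\begin{equation}
\label{eq:tradeoff}
	\eta_k(m,r)\in\Omega(2^{kt})\quad\text{whenever } m\geq 2^{C_1+t+ku}\text{ and } r\geq C_2\bigl(1+\log(t/u)\bigr).
\end{equation}

Given $m$ and $r$, we now set
\[
	\ell\coloneqq\lfloor\log m\rfloor-C_1,\qquad
	\varepsilon\coloneqq 2^{1-r/C_2},\qquad
	u\coloneqq 2k+\lceil\varepsilon\ell\rceil,\qquad
	t\coloneqq\ell-ku.
\]
Choose $r_0$ such that $r\geq r_0$ implies $\varepsilon\leq 1/(2k+2)$ and $k^2\varepsilon\leq 2^{-r/(2C_2)}$.
By making $c$ small, we may assume that $m$ is large.
Then $t\geq u\geq 2k$ and $t/u\leq 1/\varepsilon$, so \eqref{eq:tradeoff} applies.
Finally, $2^{kt}=2^{k\ell-k^2u}\in\Omega(m^{k-k^2\varepsilon})$, which proves the claim for small enough $c\leq 1/(2C_2)$.
\end{proof}

Once $2^{cr}\geq\log m$, the bound is at least $cm^k/2$.
Together with Observation~\ref{obs:walk}, this determines the maximum for solutions of unrestricted size.

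\begin{corollary}
\label{cor:main}
For every $k\geq 3$, the largest size of $\ESN$ in a $k$-local instance with $m$ elements is $\Theta(m^k)$.
This order is attained with solutions of size $\OO(\log\log m)$.
\end{corollary}

\subsection{Exchange neighbourhoods and more objectives}

The solutions that we constructed have varying cardinality and the costs have both signs.
Neither is responsible for the contrast to matroids, as the next result shows.

\begin{theorem}
\label{thm:exchange}
Let $p\geq 2$.
Regard the $2p$-local instances with $m$ elements, positive costs, and solutions of equal cardinality, so that a step exchanges at most $p$ elements.
The largest size of $\ESN$ among them is $\Theta(m^{2p})$.
\end{theorem}
\begin{proof}
The upper bound is Observation~\ref{obs:walk}.
For the lower bound, take the network behind Corollary~\ref{cor:main} for $k=2p$, with at most $m/2$ colours.
All its degrees are even, so it has an orientation in which every vertex has $p$ outgoing and $p$ incoming arcs.
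Call an arc \emph{forward} if it now points to its larger end, and \emph{backward} otherwise.

We modify the proof of Lemma~\ref{lem:network} by using two elements for each colour.
The first represents the forward arcs of this colour as before.
The second has the negated cost and belongs to $x^t$ unless a backward arc of this colour has ends $i\leq t<i'$.
This translates all images by the same vector.
In step $t$, each outgoing arc at $t$ inserts an element and each incoming arc removes one.
So all solutions have the same cardinality and consecutive ones differ by $p$ exchanges.
Adding a large constant to all costs is another translation of the images and makes the costs positive.
\end{proof}

For $d$ objectives, we use the criterion of \cite[Theorem~3.11]{BFR26}, which does not single out an objective.
Call an instance \emph{$k$-connected} if, for every positive weight vector, the optimal solutions induce a connected subgraph of the adjacency graph.
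Here, too, the bound by edge directions turns out to be tight.

\begin{corollary}
For fixed $k\geq 3$ and $d\geq 2$, the largest number of extreme-supported non-dominated points of a $k$-connected instance with $m$ elements and $d$ objectives is $\Theta(m^{k(d-1)})$.
\end{corollary}
\begin{proof}
For the upper bound we argue as in~\cite{OR04}.
Each move with a non-zero cost vector defines a hyperplane of weight vectors orthogonal to it.
These $\OO(m^k)$ hyperplanes through the origin cut the positive orthant into $\OO(m^{k(d-1)})$ open cells.
By connectivity, the optimal image is unique for every weight vector in a cell, and hence constant on the cell.
Every extreme-supported point is optimal on an open set of weight vectors, and thus on a cell.

For the lower bound, take $d-1$ instances from Corollary~\ref{cor:main} on disjoint ground sets of size at most $m/(d-1)$, where the $i$th one uses the objectives $i$ and~$d$.
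A solution is a union of one solution from each.
By the proof of Lemma~\ref{lem:network}, the optimal solutions of each part are connected, so the same holds for their unions.
The optimum of part $i$ depends only on the ratio of the weights of the objectives $i$ and $d$, and these ratios can be chosen independently.
Hence, each combination of extreme-supported points of the parts gives a unique optimal image for some weight vector.
Different combinations differ in one of the first $d-1$ objectives.
\end{proof}

\section{An upper bound for small solutions}
\label{sec:upper}

In this section, we show that the exponentially small loss in the exponent of Theorem~\ref{thm:lower} cannot be avoided.
For most moves, a rough description of their elements suffices to see that they improve~$f_1$.
Consequently, the solutions on the walk are already distinguished by rough descriptions.
If the walk is to use a large share of all moves, this forces solutions to contain elements described at many different precisions, much like the levels in our construction.

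\subsection{Describing the elements roughly}

Fix a $k$-local instance with at most $m\geq 2$ elements and a walk $x^0,\ldots,x^l$ as in Observation~\ref{obs:walk}.
We call the solutions on the walk whose images are in $\ESN$ \emph{corners}.
By adding unused elements, we may assume that $\abs{E}=2^H\leq 2m$ with $H\geq 1$.
We identify $E$ with the binary strings of length $H$ in such a way that $g\coloneqq-c_1$ is non-decreasing in the lexicographic order.

A move of the walk consists of elements $e_1,\ldots,e_p$, where $p\leq k$, with signs $\epsilon_i=1$ for insertions and $\epsilon_i=-1$ for removals.
It satisfies $\sum_i\epsilon_ig(e_i)>0$.

\begin{definition}
The \emph{depth} of this move is the smallest $b\geq 1$ such that $\sum_i\epsilon_ig(e_i')>0$ whenever each $e_i'$ has the same first $b$ bits as~$e_i$.
\end{definition}

The depth is at most $H$.
Large depths are rare, by the familiar argument that a hyperplane meets few cells of a grid.
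Let $W\coloneqq k^2(4m)^k$.

\begin{lemma}
\label{lem:depth}
For every $b\geq 1$, at most $2^{-b}W$ different moves have depth larger than~$b$.
\end{lemma}
\begin{proof}
We may assume that $b<H$.
Fix $p$ and the signs, and partition $E^p$ into boxes according to the first $b$ bits of each entry.
Index the boxes by $\{1,\ldots,2^b\}^p$ such that $\epsilon_ig$ does not decrease with the $i$th index.
A move of depth larger than $b$ lies in a box that contains both a tuple with a positive signed sum and one with a non-positive signed sum.
The indices of two such boxes cannot differ by a positive multiple of $(1,\ldots,1)$, as every sum in the later box would be at least every sum in the earlier one.
So there are at most $p2^{b(p-1)}$ such boxes, and they contain at most $p2^{Hp-b}\leq k(2m)^k2^{-b}$ tuples.
There are at most $k2^k$ choices for $p$ and the signs.
\end{proof}

\begin{definition}
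A \emph{stay} of an element $e$ is a maximal sequence of consecutive solutions on the walk that contain~$e$.
Its \emph{label} is the string of the first $b$ bits of $e$, where $b$ is the largest depth of a move that starts or ends the stay, or $b=1$ if there is no such move.
\end{definition}

In this way, every solution on the walk has a multiset of labels, one for each of its elements.

\begin{lemma}
\label{lem:labels}
The following statements hold.
\begin{enumerate}
\item Different solutions on the walk have different multisets of labels.
\item For $b\geq 1$, at most $k2^{-b}W$ stays contain a corner and have a label longer than $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each label, fix one element that begins with it.
Replace each element of a solution by the element fixed for its label and add up the $g$-values.
Every label involved in a step is at least as long as the depth of the move, so this sum strictly increases in each step.
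It only depends on the multiset of labels, which proves~(a).

A stay of $e$ that is counted in (b) is started or ended by a move of depth larger than~$b$.
By Observation~\ref{obs:walk}, this move determines two consecutive corners between which all of its occurrences lie.
If it inserts $e$, then the stay contains the later of the two, since it contains some corner.
If it removes $e$, then the stay contains the earlier one.
So the move and $e$ determine the stay, and (b) follows from Lemma~\ref{lem:depth}.
\end{proof}

\subsection{Counting the corners}

We split the labels of each corner into short and long ones at a large gap in their lengths.
The long labels rarely change, and the short ones can only distinguish few corners.

\begin{theorem}
\label{thm:upper}
For all $m\geq 2$ and $r\geq 1$, we have $\eta_k(m,r)\leq 16k^34^k\,m^{k-4^{-r}}$.
\end{theorem}
\begin{proof}
Assume that all solutions have at most $r$ elements and let $T\coloneqq\abs{\ESN}$ be the number of corners.
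We have $T\leq W$ by Observation~\ref{obs:walk}, so $b_0\coloneqq\lceil\log(8kW/T)\rceil\geq 3$.

For a corner with label lengths $b_1\leq\dots\leq b_q$, where $q\leq r$, let $P_i\coloneqq b_1+\dots+b_i$.
Let $i\geq 0$ be the first index with $i=q$ or $b_{i+1}>3P_i+b_0$.
We call $P_i$ the \emph{parameter} of the corner.
Since $P_0=0$ and $P_{j+1}\leq 4P_j+b_0$ for $j<i$, the parameter is at most
\[
	P^*\coloneqq b_0(4^r-1)/3.
\]

Now fix $P\in\{0,\ldots,P^*\}$ and call a label \emph{long} if it has more than $3P+b_0$ bits, and \emph{short} otherwise.
The short labels of a corner with parameter $P$ have total length exactly~$P$.
There are at most $4^P$ multisets of non-empty binary strings of this total length, because each can be specified by a concatenation and the places at which to cut it.

By Lemma~\ref{lem:labels}\,(b), the sequence of corners splits into at most $1+2k2^{-3P-b_0}W$ pieces in which the stays with long labels do not change.
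By Lemma~\ref{lem:labels}\,(a), each piece contains at most $4^P$ corners with parameter~$P$.
The choice of $b_0$ therefore yields
\[
	T\leq\sum_{P=0}^{P^*}4^P\bigl(1+2k2^{-3P-b_0}W\bigr)
	\leq\sum_{P=0}^{P^*}\Bigl(4^P+2^{-P}\,\frac T4\Bigr)
	\leq\frac43\,4^{P^*}+\frac T2.
\]
Hence, $\log T\leq 2P^*+2\leq 4^rb_0$, and so
\[
	T^{1+4^{-r}}\leq 2^{b_0}T\leq 16kW=16k^34^km^k.
\]
The claim follows since $k/(1+4^{-r})=k-k/(4^r+1)\leq k-4^{-r}$.
\end{proof}

In particular, the size of the solutions in Corollary~\ref{cor:main} is optimal up to a constant factor.

\begin{corollary}
Fix $k\geq 3$ and $\alpha>0$.
If $\eta_k(m,r)\geq\alpha m^k$, then $r\geq\tfrac12\log\log m-\OO(1)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, $4^{-r}\log m\leq\log(16k^34^k/\alpha)$.
\end{proof}

\section{Conclusion and Future Research}

We determined how many extreme-supported non-dominated points the adjacency-based algorithm may have to list when it uses the $k$-flip neighbourhood.
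The polynomial saving over the number of moves that is known for single exchanges does not extend to any $k\geq 3$.
Solutions of bounded size still guarantee a polynomial saving, but its exponent decays exponentially with their size.

The feasible sets in our construction are tailored to the costs, as the condition of~\cite{BFR26} permits.
One may instead demand that a feasible set be $k$-local for all costs, as the bases of a matroid are.
Theorem~\ref{thm:upper} applies to this smaller class, but our lower bounds do not, and we do not know its correct exponent for any $k\geq 3$.

Two further questions concern the size of the solutions.
Our bounds do not identify the constant in the term $2^{-\Theta(r)}$.
Moreover, the proof of Theorem~\ref{thm:exchange} may produce solutions of linear size, and it would be interesting to know whether cardinality $\OO(\log\log m)$ suffices for exchange neighbourhoods as well.

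\end{document}
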